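\documentclass[10pt, oneside, a4paper]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Necessary and Sufficient Condition for Size Controllability of Heteroskedasticity Robust Tests of the Coefficient of a Lagged Dependent Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a heteroskedasticity robust test statistic for the autoregressive coefficient in a first-order dynamic regression admits a finite size-controlling critical value. The errors are independent and Gaussian with arbitrary variances, the other regressors are fixed and satisfy a rank condition, and the squared residuals carry weights of order $(1-h_{tt})^{-a}$, where $h_{tt}$ is the leverage. Size can be controlled if \emph{and} only if $a\geq a^{\ast}$, where $a^{\ast}\in\{2,3,\infty\}$ is found from least squares fits to impulse responses. Otherwise the size is one for every critical value. In particular, HC0--HC2 always fail, and HC3 fails in the Dickey--Fuller regression with an intercept. For the first-order autoregression with an intercept we also show that HC4 admits a single (non-explicit) critical value that is valid for all sample sizes $n\geq17$, all coefficients in $[-1,1]$, and all variances.
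\end{abstract}

\section{Introduction}

The standard errors of \cite{E67} and \cite{W80}, and their leverage-adjusted versions HC1--HC4 (\cite{MW85}, \cite{C04}), are routinely reported for regressions that contain a lagged dependent variable. Inference in such regressions has been studied along three lines:

\begin{enumerate}
\item robust standard errors were justified asymptotically, under restrictions on the error variances, by \cite{NP83} and \cite{PX06}; asymptotic results that are uniform in the autoregressive root are given in \cite{M07}, \cite{AG14}, and \cite{ALZ26};

\item exact procedures for identically distributed errors were developed by \cite{A93} and \cite{DK98};

\item exact tests that allow for heteroskedasticity were obtained by replacing the least squares statistic with sign or rank statistics, see \cite{CD97} and \cite{L03}.
\end{enumerate}

These results leave open whether the robust $t$-statistic itself can be given a critical value that is valid in finite samples when nothing is known about the variances.

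For \emph{nonstochastic} (or strictly exogenous) regressors this question has an answer. \cite{PP25} gave sufficient conditions for size controllability. For a single restriction, \cite{PP26} showed under a non-degeneracy assumption that size can be controlled precisely if no observation with leverage one enters the estimate of the restricted quantity. Their condition does not involve the weights, so it treats HC0--HC4 alike. For HC3, \cite{H25} showed that Cauchy critical values are valid for every fixed design under Gaussianity.

The present article answers the question for the autoregressive coefficient in first-order dynamic regressions, for a single series or a panel. We allow arbitrary fixed additional regressors subject to a rank condition, and independent Gaussian errors with arbitrary variances. The condition of \cite{PP26} then holds for almost every realized design, but it no longer implies size controllability. What matters instead is how fast the weights grow as the leverage $h_{tt}$ approaches one. For weights of order $(1-h_{tt})^{-a}$ we show in Theorem \ref{main} that
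\begin{equation*}
\text{\emph{size can be controlled if and only if }}a\geq a^{\ast},\text{\emph{ where }}a^{\ast}\text{\emph{ equals }}2,\ 3,\text{\emph{ or }}\infty.
\end{equation*}
The value of $a^{\ast}$ depends on whether the regression can mistake the responses to two different shocks for the same wrong autoregressive coefficient. All three values occur in standard models. HC0--HC2 are never size controllable. In the Dickey--Fuller regression with an intercept HC3 has size one for every critical value, whereas HC4 is size controllable (for $n\geq6$). At a unit root no exponent $a$ suffices once the model contains a level shift, or fixed effects for several units.

A critical value that exists for each sample size could still diverge with it. Theorem \ref{unif} shows that this does not happen for HC4 in the first-order autoregression with an intercept: one critical value serves for all $n\geq17$, all coefficients in $[-1,1]$, all intercepts and initial values, and all variances.

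\section{Results on size controllability}

\subsection{Framework}

The indices $1,\ldots,n$ are divided into blocks of consecutive integers. There is one block for a time series, and one block per unit for a panel. Let $W$ be the $n\times n$ matrix with $W_{t,t-1}=1$ if $t-1$ and $t$ lie in the same block, and with all other entries zero. The model is
\begin{equation}
\mathbf{Y}=\rho\mathbf{Y}_{-}+Z\gamma+\mathbf{U},\qquad\mathbf{Y}_{-}=W\mathbf{Y}+y^{0}.\label{model}
\end{equation}
The nonstochastic vector $y^{0}$ holds the initial value of each block in the first position of that block and is zero elsewhere. The matrix $Z$ is nonstochastic, of dimension $n\times(k-1)$ and rank $k-1$; it is absent if $k=1$. The errors are
\begin{equation*}
\mathbf{U}=(\sigma_{1}\varepsilon_{1},\ldots,\sigma_{n}\varepsilon_{n})^{\prime},\qquad\varepsilon\sim N(0,I_{n}),\qquad\sigma\in(0,\infty)^{n},
\end{equation*}
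which is the heteroskedasticity model of \cite{PP25,PP26}. Gaussianity is relaxed in Remark 2.2. We write $\Pr_{\rho,\gamma,y^{0},\sigma}$ for the resulting probability, and we test
\begin{equation*}
H_{0}:\rho=\rho_{0}\quad\text{ vs. }\quad H_{1}:\rho\neq\rho_{0}
\end{equation*}
for a given $\rho_{0}\in\mathbb{R}$, with $\gamma$, $y^{0}$, and $\sigma$ unrestricted. Let $e_{t}$ be the $t$-th standard basis vector, and let $M$ be the orthogonal projection onto $\spn(Z)^{\bot}$.

\begin{assumption}
\label{rk}$\rank(MW)\geq2$.
\end{assumption}

For a single series Assumption \ref{rk} holds whenever $n\geq k+2$.

\subsection{Test statistics, size controllability, and two new results}

Let $X=(\mathbf{Y}_{-},Z)$ and $x=M\mathbf{Y}_{-}$. Denote by $\hat{\rho}$, $\hat{u}_{t}$, and $h_{tt}$ the least squares estimator of $\rho$, the residuals, and the diagonal elements of $X(X^{\prime}X)^{-1}X^{\prime}$. The test statistic is
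\begin{equation*}
T_{Het}=(\hat{\rho}-\rho_{0})^{2}/\hat{\Omega},\qquad\hat{\Omega}=\Vert x\Vert^{-4}\sum_{t=1}^{n}d_{t}x_{t}^{2}\hat{u}_{t}^{2},
\end{equation*}
and it is set to zero where this expression is undefined. The weights $d_{t}>0$ are measurable functions of $X$. We say that they are of \emph{order} $a\geq0$ if there are constants $0<c_{1}\leq c_{2}<\infty$ such that
\begin{equation*}
c_{1}\leq d_{t}(1-h_{tt})^{a}\leq c_{2}\quad\text{whenever }h_{tt}<1.
\end{equation*}
HC0 and HC1 have order $0$, HC2 has order $1$, and HC3 (the jackknife) has order $2$. The HC4 weights $d_{t}=(1-h_{tt})^{-\min(4,nh_{tt}/k)}$ have order $\min(4,n/k)$.

For comparison we recall the result for fixed regressors, specialized to a test of the first coefficient.

\begin{theorem}[\cite{PP26}, Theorem 2.2]
\label{static}Suppose $\mathbf{Y}_{-}$ in the first equation of (\ref{model}) is replaced by a nonstochastic regressor such that $\rank(X)=k<n$, and such that $x_{t}\neq0$ and $h_{tt}<1$ for some $t$. If $h_{tt}<1$ for every $t$ with $x_{t}\neq0$, then $T_{Het}$ has a finite size-controlling critical value at every level. Otherwise its size is one for every critical value.
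\end{theorem}

To state the condition for the dynamic model, let
\begin{equation*}
y^{(s)}=(I_{n}-\rho_{0}W)^{-1}e_{s},\qquad s=1,\ldots,n.
\end{equation*}
This is the response under $H_{0}$ to a unit shock at $s$. We call a pair of indices $(i,s)$ \emph{resonant} if there is a number $\rho_{1}\neq\rho_{0}$ with the following two properties:

\begin{enumerate}
\item[(R1)] $Wy^{(i)}\notin\spn(Z)$, and $y^{(i)}-\rho_{1}Wy^{(i)}\in\spn(Z)$.

\item[(R2)] $Wy^{(s)}\notin\spn(Z,e_{i})$, and in the least squares regression of $y^{(s)}$ on $(Wy^{(s)},Z,e_{i})$ the coefficient of $Wy^{(s)}$ equals $\rho_{1}$.
\end{enumerate}

\noindent We call the pair \emph{exactly resonant} if in addition:

\begin{enumerate}
\item[(R3)] In the regression in (R2) the coefficient of $e_{i}$ is zero.
\end{enumerate}

In words, (R1) says that the model fits the response to shock $i$ perfectly with the wrong coefficient $\rho_{1}$. Condition (R2) says that the response to shock $s$ gives the same wrong estimate when observation $i$ is left out. Condition (R3) says that this second fit predicts the omitted observation without error. Define
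\begin{equation*}
a^{\ast}=
\begin{cases}
2 & \text{if there is no resonant pair,}\\
3 & \text{if there is a resonant pair, but no exactly resonant pair,}\\
\infty & \text{if there is an exactly resonant pair.}
\end{cases}
\end{equation*}
This number depends only on $Z$, $W$, and $\rho_{0}$, and it can be found by running finitely many regressions. Our first result is the following.

\begin{theorem}
\label{main}Suppose that Assumption \ref{rk} holds and that the weights are of order $a\geq0$.

\begin{enumerate}
\item If $a\geq a^{\ast}$, then for every $0<\alpha<1$ there is a real number $C(\alpha)$ such that
\begin{equation*}
\sup_{\gamma,y^{0}}\ \sup_{\sigma\in(0,\infty)^{n}}\Pr\nolimits_{\rho_{0},\gamma,y^{0},\sigma}(T_{Het}\geq C(\alpha))\leq\alpha.
\end{equation*}

\item If $a<a^{\ast}$, then $\sup_{\sigma\in(0,\infty)^{n}}\Pr_{\rho_{0},\gamma,y^{0},\sigma}(T_{Het}\geq C)=1$ for \emph{every} real $C$, every $\gamma$, and every $y^{0}$.
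\end{enumerate}
\end{theorem}

Under Assumption \ref{rk}, therefore, HC0--HC2 are never size controllable. HC3 is size controllable exactly if $a^{\ast}=2$. For $n\geq3k$, HC4 is size controllable exactly if $a^{\ast}<\infty$. Examples A.1--A.5 in Appendix \ref{appA} give the following values.

\begin{center}
\begin{tabular}{lcc}
\hline
Regressors in $Z$ & $\rho_{0}\neq1$ & $\rho_{0}=1$\\
\hline
none ($n\geq3$) & $2$ & $2$\\
intercept ($n\geq4$) & $2$ & $3$\\
intercept and linear trend ($n\geq8$) & $2$ & $3$\\
intercept and level shift (at least $3$ observations per regime) & $2$ & $\infty$\\
fixed effects (at least $2$ units, at least $3$ periods each) & $2$ & $\infty$\\
\hline
\end{tabular}
\end{center}

To see how the jackknife can fail, consider a random walk that starts at zero and is fitted with an intercept. Suppose the first shock $u_{1}$ is much larger than the second shock $u_{2}$, and that all later shocks are negligible. The points $(y_{t-1},y_{t})$ are then essentially
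\begin{equation*}
(0,u_{1}),\quad(u_{1},u_{1}+u_{2}),\quad(u_{1}+u_{2},u_{1}+u_{2}),\quad\ldots,\quad(u_{1}+u_{2},u_{1}+u_{2}).
\end{equation*}
The fitted slope is close to zero, and it stays close to zero whichever point is deleted. The estimation error is thus about $-1$, while the jackknife standard error is only of order $|u_{2}/u_{1}|$. But $1-h_{11}$ is of order $(u_{2}/u_{1})^{2}$, so one more power of $(1-h_{11})^{-1}$ in the weights removes the problem.\footnote{That an early fall in the variance makes the ordinary (non-robust) Dickey--Fuller test overreject was shown by \cite{KLN02}.}

\medskip

\textbf{Remark 2.1:} (i) By Lemma \ref{rep} below, the condition in Theorem \ref{static} holds almost surely for the realized design. One might therefore compute the smallest size-controlling critical value of \cite{PP25} as if $X$ were fixed. For HC3 in the model with an intercept, that critical value is bounded by a constant depending only on $\alpha$, because of the Cauchy bound of \cite{H25}. By Theorem \ref{main} the resulting test of $\rho_{0}=1$ has size one.

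(ii) Excluding the unit root from the parameter space does not rescue the HC3 confidence interval. For fixed $\gamma$, $y^{0}$, and $\sigma$, the HC3 statistic evaluated at the true $\rho$ is almost surely continuous at $\rho=1$. By Fatou's lemma, in the model with an intercept the infimal coverage over $|\rho|<1$ and $\sigma$ is zero for every critical value.

\medskip

The critical value in Theorem \ref{main} may depend on the design, on $n$, and on $\rho_{0}$. In the leading special case it need not.

\begin{theorem}
\label{unif}There are absolute constants $K<\infty$ and $\kappa>0$ with the following property. Consider a single series with $Z=(1,\ldots,1)^{\prime}$ and $n\geq17$, and let $c>0$. Suppose that one of the following conditions holds:

\begin{enumerate}
\item $-1\leq\rho_{0}\leq1$, and $d_{t}\geq c(1-h_{tt})^{-3}$ whenever $h_{tt}<1$;

\item $-1\leq\rho_{0}\leq1-2/n$, and $d_{t}\geq c(1-h_{tt})^{-2}$ whenever $h_{tt}<1$.
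\end{enumerate}

\noindent Then, for all $C>0$ and all $\gamma$, $y^{0}$, and $\sigma$,
\begin{equation*}
\Pr\nolimits_{\rho_{0},\gamma,y^{0},\sigma}(T_{Het}\geq C)\leq K(cC)^{-\kappa}.
\end{equation*}
\end{theorem}

HC3 satisfies the weight condition in Part 2 with $c=1$. HC4 satisfies the one in Part 1 with $c=1/4$.\footnote{The HC4 exponent is at least $3$ if $h_{tt}\geq6/n$. Otherwise $d_{t}\geq1$ and $(1-h_{tt})^{3}\geq(11/17)^{3}>1/4$.} Hence for every $\alpha$ there is a number $C(\alpha)$, depending on nothing else, such that the HC4 interval $\hat{\rho}\pm(C(\alpha)\hat{\Omega})^{1/2}$ has coverage at least $1-\alpha$ for all $n\geq17$, all $|\rho|\leq1$, and all $\gamma$, $y^{0}$, and $\sigma$. In this model, finite-sample validity thus lengthens the conventional HC4 interval by at most a constant factor. The exponent $3$ in Part 1 cannot be lowered, by Theorem \ref{main}.

We briefly describe the proofs. As in \cite{PP16} and \cite{PP25}, the difficulty comes from degenerating covariance matrices. Here, however, the design degenerates together with the errors, and several shocks of different magnitudes matter at once. We express $T_{Het}$ through polynomials of degree at most three in the errors and compare each polynomial with its largest term, a standard device associated with Newton polytopes. Size control can fail only if two leading terms cancel, and matching their monomials produces (R1)--(R3). For Theorem \ref{unif} we replace this comparison by the dimension-free inequality of \cite{CW01}, and we exclude cancellation by computing a Hermite coefficient exactly.

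\medskip

\textbf{Remark 2.2:} \emph{(Non-Gaussian errors)} The proof of Theorem \ref{main} uses only that $\varepsilon$ has a Lebesgue density on $\mathbb{R}^{n}$. The theorem therefore holds, with the same $a^{\ast}$, for every fixed distribution of $\varepsilon$ that has a density. No moments, symmetry, or independence are needed, although $C(\alpha)$ then depends on the distribution. By conditioning, the upper bounds in both theorems also cover random $\sigma$ and $y^{0}$ that are independent of $\varepsilon$.

\section{Conclusion}

For the autoregressive coefficient in a first-order dynamic regression, we have characterized the power-type leverage adjustments under which a robust test statistic is size controllable. Unlike in the fixed design case, the choice among HC0--HC4 decides whether a valid critical value exists. In the autoregression with an intercept, HC4 is the only one of the five that yields a valid Wald interval over $|\rho|\leq1$, and for $n\geq17$ it does so with a critical value that is independent of the sample size.

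Our results concern existence and boundedness of critical values. We have not determined the smallest ones, and the constants in Theorem \ref{unif} are not intended for numerical use. Higher-order autoregressions, hypotheses on $\gamma$, and variances that depend on past shocks are not covered.

\appendix

\section{Auxiliary results and some examples\label{appA}}

Throughout the appendices $H_{0}$ holds, and $u$ denotes the value of $\mathbf{U}$. Put $\Gamma=W(I_{n}-\rho_{0}W)^{-1}$. Then $\Gamma_{ts}=\rho_{0}^{t-s-1}$ if $t>s$ lie in the same block (with $0^{0}=1$), and $\Gamma_{ts}=0$ otherwise. Moreover, $Wy^{(s)}=\Gamma e_{s}$ and $y^{(s)}=e_{s}+\rho_{0}\Gamma e_{s}$. Solving (\ref{model}) gives $\mathbf{Y}_{-}=m+\Gamma u$ with $m=(I_{n}+\rho_{0}\Gamma)y^{0}+\Gamma Z\gamma$. With the convention $u_{0}=\sigma_{0}=1$ we have
\begin{equation*}
x=\sum_{s=0}^{n}v_{s}u_{s},\qquad\text{where }v_{0}=Mm\text{ and }v_{s}=M\Gamma e_{s}\text{ for }s\geq1.
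\end{equation*}
The parameters $\gamma$ and $y^{0}$ enter only through $v_{0}$.

Let $w_{t}=Me_{t}$ and $\mathcal{I}=\{t:w_{t}\neq0\}$. For $t\notin\mathcal{I}$ we have $x_{t}=\hat{u}_{t}=0$. For $t\in\mathcal{I}$ put $f_{t}=w_{t}/\Vert w_{t}\Vert$ and $M_{t}=M-f_{t}f_{t}^{\prime}$, which is the projection onto $\spn(Z,e_{t})^{\bot}$. Define the following polynomials in $u$:
\begin{gather*}
D=\Vert x\Vert^{2},\quad P=x^{\prime}u,\quad D_{t}=\Vert M_{t}x\Vert^{2},\quad P_{t}=(M_{t}x)^{\prime}u,\quad\xi_{t}=f_{t}^{\prime}x,\quad\eta_{t}=f_{t}^{\prime}u,\\
N_{t}=\eta_{t}D_{t}-\xi_{t}P_{t}=f_{t}^{\prime}(D\,Mu-P\,x).
\end{gather*}
The two forms of $N_{t}$ agree because $D=\xi_{t}^{2}+D_{t}$ and $P=\xi_{t}\eta_{t}+P_{t}$. The Frisch--Waugh theorem gives
\begin{equation}
\hat{\rho}-\rho_{0}=\frac{P}{D},\qquad x_{t}=\Vert w_{t}\Vert\xi_{t},\qquad\hat{u}_{t}=\Vert w_{t}\Vert\frac{N_{t}}{D},\qquad1-h_{tt}=\Vert w_{t}\Vert^{2}\frac{D_{t}}{D}.\label{fw}
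\end{equation}
With $\lambda=\rho_{1}-\rho_{0}\neq0$, it also shows that (R1), (R2), and (R3) read, in this order,
\begin{equation}
w_{i}=\lambda v_{i}\neq0;\qquad M_{i}v_{s}\neq0\text{ and }(M_{i}v_{s})^{\prime}e_{s}=\lambda\Vert M_{i}v_{s}\Vert^{2};\qquad f_{i}^{\prime}(w_{s}-\lambda v_{s})=0.\label{R}
\end{equation}

\begin{lemma}
\label{rep}Under Assumption \ref{rk} the following statements hold for every $v_{0}$.

\begin{enumerate}
\item There is an $i\in\mathcal{I}$ with $i\geq2$, $v_{i}=0$, and $v_{i-1}=w_{i}$.

\item The polynomials $D$, $P$, and $D_{t}$ ($t\in\mathcal{I}$) are nonzero. Almost surely, $\hat{\Omega}>0$ and $h_{tt}<1$ for all $t\in\mathcal{I}$. For weights of order $a$, the product $T_{Het}V$ lies almost surely between two positive constants not depending on $v_{0}$ and $\sigma$, where
\begin{equation}
V=\sum_{t\in\mathcal{I}}\left(\frac{D}{D_{t}}\right)^{a}\left(\frac{\xi_{t}N_{t}}{PD}\right)^{2}.\label{V}
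\end{equation}

\item Suppose $w_{i}=\lambda v_{i}\neq0$, and let $s\notin\{0,i\}$. Then $D_{i}$ and $P_{i}$ do not involve $u_{i}$. The coefficient of $u_{i}u_{s}^{2}$ in $N_{i}$ is
\begin{equation*}
\Vert w_{i}\Vert\left(\Vert M_{i}v_{s}\Vert^{2}-\lambda^{-1}(M_{i}v_{s})^{\prime}e_{s}\right).
\end{equation*}
If it vanishes, the coefficient of $u_{s}^{3}$ in $N_{i}$ is $\Vert M_{i}v_{s}\Vert^{2}f_{i}^{\prime}(w_{s}-\lambda v_{s})$.
\end{enumerate}
\end{lemma}

\textbf{Proof:} 1. Since $MW\neq0$, some element of $\mathcal{I}$ is not the first index of its block. Let $i$ be the last element of $\mathcal{I}$ in that block. Then $\Gamma e_{i}\in\spn(Z)$, and $\Gamma e_{i-1}=e_{i}+\rho_{0}\Gamma e_{i}$.

2. We have $\rank(M\Gamma)=\rank(MW)\geq2$. Hence $M_{t}\Gamma\neq0$, so $D$ and $D_{t}$ are nonzero. Take $i$ from Part 1. The coefficient of $u_{i-1}u_{i}$ in $P$ is $\Vert w_{i}\Vert^{2}$, and that of $u_{i-1}$ in $\xi_{i}$ is $\Vert w_{i}\Vert$. Neither $x$ nor $P_{i}$ involves $u_{i}$, so $\partial N_{i}/\partial u_{i}=\Vert w_{i}\Vert D_{i}$. Thus $P$ and $\xi_{i}N_{i}$ are nonzero polynomials. A nonzero polynomial vanishes only on a Lebesgue null set, and the remaining claims follow from (\ref{fw}).

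3. The first claim holds because $M_{i}v_{i}=M_{i}e_{i}=0$. The coefficients of $u_{i}$ in $\eta_{i}$ and $\xi_{i}$ are $\Vert w_{i}\Vert$ and $\Vert w_{i}\Vert/\lambda$. Those of $u_{s}$ are $f_{i}^{\prime}w_{s}$ and $f_{i}^{\prime}v_{s}$. The coefficients of $u_{s}^{2}$ in $D_{i}$ and $P_{i}$ are $\Vert M_{i}v_{s}\Vert^{2}$ and $(M_{i}v_{s})^{\prime}e_{s}$. Insert these into $N_{i}=\eta_{i}D_{i}-\xi_{i}P_{i}$. $\blacksquare$

\bigskip

For a polynomial $p(u)=\sum_{\pi}p_{\pi}u^{\pi}$, in multi-index notation, put $|p|_{\sigma}=\max_{\pi}|p_{\pi}|\sigma^{\pi}$. Define the nonrandom quantities
\begin{equation*}
\Psi_{t}=\left(\frac{|D|_{\sigma}}{|D_{t}|_{\sigma}}\right)^{a}\left(\frac{|\xi_{t}|_{\sigma}|N_{t}|_{\sigma}}{|P|_{\sigma}|D|_{\sigma}}\right)^{2},\qquad\Psi(v_{0},\sigma)=\max_{t\in\mathcal{I}}\Psi_{t}.
\end{equation*}

\begin{lemma}
\label{psi}Under Assumption \ref{rk} and for weights of order $a$, both $T_{Het}\Psi$ and its reciprocal are bounded in probability, uniformly in $v_{0}$ and $\sigma$.
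\end{lemma}

\textbf{Proof:} Let $p$ range over the nonzero polynomials of degree at most three, and let $\sigma$ be arbitrary. As a polynomial in $\varepsilon$, the ratio $p(\mathbf{U})/|p|_{\sigma}$ has largest absolute coefficient one. Every sequence of such polynomials has a subsequence converging to a nonzero polynomial, and the limit is almost surely nonzero at $\varepsilon$. Hence $p(\mathbf{U})/|p|_{\sigma}$ and its reciprocal are bounded in probability, uniformly in $p$ and $\sigma$. Apply this to the finitely many nonzero polynomials in (\ref{V}). $\blacksquare$

\bigskip

Consider a sequence of pairs $(v_{0},\sigma)$, and a polynomial $p$ whose coefficients may depend on $v_{0}$. We say that the monomial $u^{\pi}$ \emph{dominates} $p$ if $p_{\pi}\neq0$ and $p_{\pi^{\prime}}\sigma^{\pi^{\prime}}=o(p_{\pi}\sigma^{\pi})$ for all $\pi^{\prime}\neq\pi$.

\begin{lemma}
\label{sep}Suppose Assumption \ref{rk} holds and $\inf\Psi=0$. Let finitely many polynomials of degree at most three be given, with coefficients that may depend on $v_{0}$. Then there is a sequence $(v_{0},\sigma)$ along which $\Psi\rightarrow0$, and along which each of these polynomials is either zero throughout or dominated by a fixed monomial.
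\end{lemma}

\textbf{Proof:} Start with any sequence along which $\Psi\rightarrow0$. Replace each $\sigma_{s}$, $s\geq1$, by $\sigma_{s}\exp(b_{s})$, where $b\in[-L,L]^{n}$. This changes every $|p|_{\sigma}$ by a factor of at most $\exp(3L)$. Hence $\Psi\rightarrow0$ is preserved if $L\rightarrow\infty$ slowly enough.

Take two distinct monomials with nonzero coefficients in the same polynomial. The logarithm of the ratio of their terms $|p_{\pi}|\sigma^{\pi}$ is an affine function of $b$ with nonzero integer gradient. It lies in $[-\sqrt{L},\sqrt{L}]$ on at most a fraction $L^{-1/2}$ of the cube. The number of such pairs is bounded, so for large $L$ some $b$ avoids all these sets. Choose such a $b$ and pass to a subsequence. $\blacksquare$

\bigskip

We now verify the table in Section 2.2. Assumption \ref{rk} holds in each example. Note that (R1) requires $e_{i}-\lambda\Gamma e_{i}\in\spn(Z)$. Within the block of $i$ this vector has the form
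\begin{equation}
(0,\ldots,0,1,-\lambda,-\lambda\rho_{0},-\lambda\rho_{0}^{2},\ldots)^{\prime},\label{vec}
\end{equation}
with the entry $1$ in position $i$. Examples A.1--A.4 concern a single series.

\medskip

\textbf{Example A.1:} If $Z$ is absent, (R1) cannot hold, because (\ref{vec}) is not zero. Hence $a^{\ast}=2$.

\textbf{Example A.2:} Let $Z$ be the intercept and $n\geq4$. The vector (\ref{vec}) is constant exactly if $i=1$, $\lambda=-1$, and $\rho_{0}=1$. So $a^{\ast}=2$ for $\rho_{0}\neq1$. For $\rho_{0}=1$, (R1) holds with $i=1$ and $\rho_{1}=0$. The response $y^{(s)}$ is the indicator of $\{t\geq s\}$. Since $y^{(2)}\in\spn(Z,e_{1})$, the pair $(1,2)$ is resonant. For any resonant pair $(1,s)$ the fitted slope in (R2) is zero, so the coefficient of $e_{1}$ is $-(n-s+1)/(n-1)\neq0$. Hence $a^{\ast}=3$.

\textbf{Example A.3:} Let $Z$ consist of an intercept and a linear trend, and let $n\geq8$. Now (\ref{vec}) must be affine in $t$. This is impossible for $i\geq3$. For $i=2$ it would require both $\rho_{0}=3/2$ and $\rho_{0}^{2}=2$. For $i=1$ it means $\rho_{0}=1$ and $\lambda=-1$, and then $(1,2)$ is resonant as before. If $(1,s)$ were exactly resonant, then $2\leq s\leq n-1$, and the residual vector in (R2) would be $My^{(s)}$. This vector would be orthogonal to $Wy^{(s)}=y^{(s+1)}$. But
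\begin{equation*}
(y^{(s+1)})^{\prime}My^{(s)}=\frac{(s-1)(n-s)}{n}\left(1-\frac{3s(n-s+1)}{n^{2}-1}\right)>0,
\end{equation*}
because $3(n+1)^{2}/4<n^{2}-1$. Hence $a^{\ast}=3$ for $\rho_{0}=1$, and $a^{\ast}=2$ otherwise.

\textbf{Example A.4:} Let $Z$ consist of an intercept and the indicator of $\{t\geq s\}$, with at least three observations in each regime. The vector (\ref{vec}) must be constant on the regime containing $i$, which forces $\rho_{0}=1$. For $\rho_{0}=1$ both $y^{(1)}$ and $y^{(s)}$ lie in $\spn(Z)$, and $(1,s)$ is exactly resonant with $\rho_{1}=0$. Hence $a^{\ast}=\infty$ for $\rho_{0}=1$, and $a^{\ast}=2$ otherwise.

\textbf{Example A.5:} Let $Z$ consist of the unit dummies in a panel with at least two units, each observed for at least three periods. Again (R1) forces $\rho_{0}=1$. In that case the first indices of two different units form an exactly resonant pair. The values of $a^{\ast}$ are as in Example A.4.

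\section{Proof of Theorem \ref{main}}

We write $A\sim B$ if $A/B\rightarrow1$, and $A\asymp B$ if $|A/B|$ is bounded and bounded away from zero.

\medskip

\textbf{Proof of Part 1:} By Lemma \ref{psi} it suffices to show that $\inf\Psi>0$ if $a\geq a^{\ast}$. We assume $\inf\Psi=0$ and $a\geq2$. We shall find a resonant pair, and show that it is exactly resonant if $a\geq3$. This contradicts $a\geq a^{\ast}$.

Apply Lemma \ref{sep} to the polynomials $D$, $P$, $D_{t}$, $P_{t}$, $\xi_{t}$, $\eta_{t}$, $N_{t}$ ($t\in\mathcal{I}$), and to
\begin{equation*}
\sum_{s=0}^{n}\Vert v_{s}\Vert u_{s},\qquad\sum_{s=0}^{n}\Vert M_{t}v_{s}\Vert u_{s}\quad(t\in\mathcal{I}),\qquad\sum_{s\in J}u_{s}\quad(J\subseteq\{1,\ldots,n\}).
\end{equation*}
Along the resulting sequence we evaluate everything at $u_{s}=\sigma_{s}z_{s}$, where $z$ is an arbitrary fixed vector with nonzero coordinates. Each nonzero polynomial $p$ in the list is then asymptotically equal to its dominating term. In particular $p(u)\asymp|p|_{\sigma}$, so every summand in (\ref{V}) tends to zero.

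\emph{Step 1: The regressor aligns with a single observation.} Let $u_{j}$, $0\leq j\leq n$, dominate $\sum_{s}\Vert v_{s}\Vert u_{s}$. After passing to a subsequence,
\begin{equation*}
x/(\Vert v_{j}\Vert u_{j})\rightarrow g,\qquad\text{where }\Vert g\Vert=1\text{ and }Mg=g.
\end{equation*}
Let $\mathcal{S}=\{t:g_{t}\neq0\}$, a subset of $\mathcal{I}$, and put $\theta=\Vert v_{j}\Vert u_{j}P/D$. Then $|\theta|\sim|P|/\sqrt{D}$. For $t\in\mathcal{S}$ we have $\xi_{t}^{2}\asymp D$ and $D_{t}\leq D$. Since the $t$-th summand in (\ref{V}) tends to zero, $N_{t}=o(P\sqrt{D})$, that is, $\hat{u}_{t}=o(\theta)$. Because $Mu=\hat{u}+(P/D)x$, we obtain
\begin{equation}
(Mu)_{t}/\theta\rightarrow g_{t}\qquad\text{for }t\in\mathcal{S}.\label{lim}
\end{equation}

Let $J$ be the set of those $s\geq1$ for which $w_{s}$ does not vanish identically on $\mathcal{S}$. It contains $\mathcal{S}$. Let $u_{i}$ dominate $\sum_{s\in J}u_{s}$. Then $(Mu)_{t}/u_{i}\rightarrow(w_{i})_{t}$ for $t\in\mathcal{S}$. Comparison with (\ref{lim}) shows that $w_{i}$ coincides on $\mathcal{S}$ with $\omega g$ for some $\omega\neq0$. It follows that $\omega=g^{\prime}w_{i}=g_{i}$, so $i\in\mathcal{S}$. Consequently,
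\begin{equation*}
\Vert w_{i}\Vert^{2}=(w_{i})_{i}=\omega g_{i}=\Vert\omega g\Vert^{2}.
\end{equation*}
Thus $w_{i}$ vanishes outside $\mathcal{S}$, and $g=\pm f_{i}$. Together with (\ref{lim}) at $t=i$, this yields
\begin{equation}
\xi_{i}\sim\pm\Vert v_{j}\Vert u_{j},\qquad D\sim\xi_{i}^{2},\qquad\eta_{i}\sim\Vert w_{i}\Vert u_{i},\qquad P\sim\xi_{i}\eta_{i}.\label{asy}
\end{equation}

\emph{Step 2: Matching monomials.} By (\ref{asy}), the fact that the $i$-th summand in (\ref{V}) tends to zero means
\begin{equation}
\left(\frac{D}{D_{i}}\right)^{a-2}\left(\frac{N_{i}}{\eta_{i}D_{i}}\right)^{2}\rightarrow0.\label{key}
\end{equation}
As $a\geq2$, we get $N_{i}=o(\eta_{i}D_{i})$, and hence $\xi_{i}P_{i}\sim\eta_{i}D_{i}$. Let $u_{s}$, $0\leq s\leq n$, dominate $\sum_{r}\Vert M_{i}v_{r}\Vert u_{r}$. Then $M_{i}v_{s}\neq0$ and $D_{i}\sim\Vert M_{i}v_{s}\Vert^{2}u_{s}^{2}$. These relations hold for every $z$. The monomial $u^{\pi}$ dominating $P_{i}$ therefore satisfies the identity of monomials
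\begin{equation*}
u_{j}u^{\pi}=u_{i}u_{s}^{2}\qquad(\text{recall }u_{0}=1).
\end{equation*}

Suppose $j=0$. Since $P_{i}$ has degree at most two, this forces $s=0$ and $u^{\pi}=u_{i}$. But the coefficient of $u_{i}$ in $P_{i}$ is $(M_{i}v_{0})^{\prime}e_{i}=0$, a contradiction.

Hence $j\geq1$, and $v_{j}=\Vert v_{j}\Vert g$ is a nonzero multiple of $w_{i}$. Then $M_{i}v_{j}=0$, so $s\neq j$. The identity of monomials now gives $j=i$ and $u^{\pi}=u_{s}^{2}$. Since $P_{i}$ has no constant term, $s\neq0$. In particular $w_{i}=\lambda v_{i}\neq0$ for some $\lambda\neq0$, which is (R1).

\emph{Step 3: The remaining conditions.} We have $|N_{i}|_{\sigma}=o(\sigma_{i}\sigma_{s}^{2})$. The coefficient of $u_{i}u_{s}^{2}$ in $N_{i}$ does not depend on $v_{0}$, so it must be zero. By Part 3 of Lemma \ref{rep} and (\ref{R}), this is (R2).

Now let $a\geq3$. Since $\eta_{i}\asymp u_{i}\asymp\sqrt{D}$, relation (\ref{key}) gives $N_{i}=o(D_{i}^{3/2})$, that is, $|N_{i}|_{\sigma}=o(\sigma_{s}^{3})$. The coefficient of $u_{s}^{3}$ in $N_{i}$ must then be zero as well. By the same lemma this is (R3). $\blacksquare$

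\bigskip

\textbf{Proof of Part 2:} Fix $v_{0}$. By Lemma \ref{psi} it suffices to find a sequence of $\sigma$ along which $\Psi\rightarrow0$. Below $\tau\rightarrow\infty$, and all unspecified $\sigma_{r}$ equal one. Note that $f_{t}=\pm f_{i}$ implies $\Psi_{t}=\Psi_{i}$, while $f_{t}\neq\pm f_{i}$ implies $M_{t}w_{i}\neq0$.

\emph{Case 1: $a<2$.} Take $i$ from Part 1 of Lemma \ref{rep}, and set $\sigma_{i-1}=\tau$ and $\sigma_{i}=\tau^{2}$. Since $x$ does not involve $u_{i}$, we have
\begin{equation*}
|D|_{\sigma}\asymp\tau^{2},\qquad|P|_{\sigma}\asymp\tau^{3},\qquad|\xi_{t}|_{\sigma}=O(\tau).
\end{equation*}
The vector $M_{i}x$ involves neither $u_{i-1}$ nor $u_{i}$. Hence $|D_{i}|_{\sigma}\asymp1$, $|P_{i}|_{\sigma}=O(\tau)$, and $|N_{i}|_{\sigma}=O(\tau^{2})$. This gives $\Psi_{i}=O(\tau^{2a-4})\rightarrow0$.

If $f_{t}\neq\pm f_{i}$, then $|D_{t}|_{\sigma}\asymp\tau^{2}$. The vector $D\,Mu-P\,x$ has degree at most one in $u_{i}$, and its coefficient of $u_{i}u_{i-1}^{2}$ is $\Vert w_{i}\Vert^{2}w_{i}-\Vert w_{i}\Vert^{2}w_{i}=0$. So $|N_{t}|_{\sigma}=O(\tau^{3})$ and $\Psi_{t}=O(\tau^{-2})$.

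\emph{Case 2: $(i,s)$ is resonant and $a<3$, or $(i,s)$ is exactly resonant.} Note that $s\neq i$. Set $\sigma_{i}=\tau$ and $\sigma_{s}=\varsigma$, where $\varsigma\rightarrow\infty$ and $\varsigma=o(\tau)$. By (R1),
\begin{equation*}
|D|_{\sigma}\asymp\tau^{2},\qquad|P|_{\sigma}\asymp\tau^{2},\qquad|\xi_{t}|_{\sigma}=O(\tau).
\end{equation*}
If $f_{t}\neq\pm f_{i}$, then $|D_{t}|_{\sigma}\asymp\tau^{2}$. The coefficient of $u_{i}^{3}$ in $D\,Mu-P\,x$ is $\Vert v_{i}\Vert^{2}w_{i}-(v_{i}^{\prime}w_{i})v_{i}=0$. So $|N_{t}|_{\sigma}=O(\tau^{2}\varsigma)$ and $\Psi_{t}=O(\varsigma^{2}/\tau^{2})\rightarrow0$.

It remains to treat $\Psi_{i}$. We have $|D_{i}|_{\sigma}\asymp\varsigma^{2}$, and therefore
\begin{equation*}
\Psi_{i}=O\left((\tau/\varsigma)^{2a}\,\tau^{-6}\,|N_{i}|_{\sigma}^{2}\right).
\end{equation*}
By Part 3 of Lemma \ref{rep}, $N_{i}$ has degree at most one in $u_{i}$ and no term $u_{i}u_{s}^{2}$. Hence $|N_{i}|_{\sigma}=O(\tau\varsigma+\varsigma^{3})$. The choice $\varsigma=\tau^{1/2}$ gives $\Psi_{i}=O(\tau^{a-3})$, which tends to zero if $a<3$. If the pair is exactly resonant, the term $u_{s}^{3}$ is absent too, and $|N_{i}|_{\sigma}=O(\tau\varsigma)$. The choice $\varsigma=\tau/\log\tau$ then gives $\Psi_{i}=O((\log\tau)^{2a}\tau^{-2})\rightarrow0$ for every $a$. $\blacksquare$

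\section{Proof of Theorem \ref{unif}}

In this appendix $Z$ is the intercept, $n\geq17$, $\rho=\rho_{0}\in[-1,1]$, and $\nu=n-1$. Thus $\mathcal{I}=\{1,\ldots,n\}$ and $\Vert w_{t}\Vert^{2}=\nu/n$. The symbols $\lesssim$ and $\gtrsim$ denote inequalities up to absolute constants, and $\Vert p\Vert_{2}=(Ep^{2})^{1/2}$. Put
\begin{equation*}
A^{2}=ED,\qquad B_{t}^{2}=ED_{t}\leq A^{2},\qquad q_{t}=\sigma_{t}^{2}Ex_{t}^{2},\qquad Q=\sum_{t=1}^{n}q_{t}.
\end{equation*}
The first lemma bounds the numerator of $T_{Het}=P^{2}/\sum_{t}d_{t}x_{t}^{2}\hat{u}_{t}^{2}$.

\begin{lemma}
\label{num}$EP^{2}\leq22Q$.
\end{lemma}

\textbf{Proof:} The matrix $\Lambda=M\Gamma$ has entries $\Lambda_{tr}=\Gamma_{tr}-g_{r}$, where $g_{r}=n^{-1}\sum_{0\leq j<n-r}\rho^{j}\in[0,1]$. We have $P=v_{0}^{\prime}u+u^{\prime}\Lambda u$ and
\begin{equation*}
Q=\sum_{t}\sigma_{t}^{2}(v_{0})_{t}^{2}+\sum_{t,r}\sigma_{t}^{2}\sigma_{r}^{2}\Lambda_{tr}^{2}.
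\end{equation*}
Hence $\operatorname{Var}(P)\leq2Q$ and $EP=-\sum_{r}\sigma_{r}^{2}g_{r}$. Let $g^{\ast}=\max_{r}g_{r}$. Let $J_{1}=\{r:g_{r}\geq g^{\ast}/4\}$, and let $J_{2}$ be its complement.

For $t\leq r$ in $J_{1}$ we have $\Lambda_{tr}^{2}=g_{r}^{2}\geq g_{r}g_{t}/4$. So $(\sum_{r\in J_{1}}\sigma_{r}^{2}g_{r})^{2}\leq8Q$.

For $r\in J_{2}$ we have $g_{r}<1/4$ and $|\rho|^{n-r}>1/2$. The latter is trivial for $\rho=1$. For $\rho<1$ it follows from $g_{r}=(1-\rho^{n-r})/(n(1-\rho))$ and $g^{\ast}\leq2/(n(1-\rho))$. Thus, for $r<t$ in $J_{2}$, we get $|\Lambda_{tr}|>1/4$ and hence $\Lambda_{tr}^{2}\geq g_{r}g_{t}$. Also $\Lambda_{rr}^{2}=g_{r}^{2}$. So $(\sum_{r\in J_{2}}\sigma_{r}^{2}g_{r})^{2}\leq2Q$.

Altogether $(EP)^{2}\leq20Q$. $\blacksquare$

\bigskip

To bound the denominator, fix $t$. Let $\psi_{r}\in\mathbb{R}^{\nu}$ be $\Gamma e_{r}$ with its $t$-th entry deleted, and let $G_{r}$ be the mean of the entries of $\psi_{r}$. Put $b_{r}=\Vert M_{t}v_{r}\Vert^{2}=\Vert\psi_{r}\Vert^{2}-\nu G_{r}^{2}$, so that
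\begin{equation*}
B_{t}^{2}=\Vert M_{t}v_{0}\Vert^{2}+\sum_{r=1}^{n}\sigma_{r}^{2}b_{r}.
\end{equation*}
Let $\tilde{u}$ be the $t$-th entry of $u$ minus the mean of the other entries, and define $\tilde{x}$ from $\mathbf{Y}_{-}$ in the same way. Then $x_{t}=(\nu/n)\tilde{x}$, and $N_{t}=(\nu/n)^{1/2}\tilde{N}_{t}$ with $\tilde{N}_{t}=\tilde{u}D_{t}-\tilde{x}P_{t}$. Write $\partial_{t}$ for $\partial/\partial u_{t}$, and let $r^{\ast}$ be the smallest index in $\{1,\ldots,n\}\setminus\{t\}$.

\begin{lemma}
\label{herm}For $r\neq t$ put $l=|r-t|$, $L=n-\max(r,t)$, $R_{L}=\sum_{0\leq j<L}\rho^{j}$, $S_{L}=\sum_{0\leq j<L}\rho^{2j}$, and $\Delta_{r}=\rho^{l-1}(R_{L}-2\rho S_{L})/\nu$. Then:

\begin{enumerate}
\item $E\,\partial_{t}\tilde{N}_{t}=\Vert M_{t}v_{0}\Vert^{2}+3\sigma_{t}^{2}b_{t}+\sum_{r\neq t}\sigma_{r}^{2}(b_{r}+\Delta_{r})$.

\item If $\rho\geq0$, then $\Delta_{r}\geq-(L/\nu)\rho^{l+L}\geq-b_{r}$.

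\item $\Delta_{r}\geq-b_{r}/2$, except possibly when $\rho>0$ and $r=r^{\ast}$.
\end{enumerate}
\end{lemma}

\textbf{Proof:} 1. The coefficient of $u_{r}$ in $\tilde{x}$ is $\Gamma_{tr}-G_{r}$. The entries of $M_{t}v_{r}$ are $\Gamma_{jr}-G_{r}$ for $j\neq t$, and zero for $j=t$. Hence
\begin{equation*}
\partial_{t}\tilde{N}_{t}=D_{t}+2\tilde{u}\,(M_{t}v_{t})^{\prime}M_{t}x+G_{t}P_{t}-\tilde{x}\,(M_{t}v_{t})^{\prime}u.
\end{equation*}
The first term has expectation $B_{t}^{2}$. In the expectation of the other three terms, $\sigma_{t}^{2}$ has coefficient $2b_{t}$. For $r\neq t$, the coefficient of $\sigma_{r}^{2}$ is
\begin{equation*}
-\frac{2}{\nu}(\psi_{t}^{\prime}\psi_{r}-\nu G_{t}G_{r})-G_{t}G_{r}-(\Gamma_{tr}-G_{r})(\Gamma_{rt}-G_{t})=G_{t}\Gamma_{tr}+G_{r}\Gamma_{rt}-\frac{2}{\nu}\psi_{t}^{\prime}\psi_{r},
\end{equation*}
where we used $\Gamma_{tr}\Gamma_{rt}=0$. Finally, $G_{t}\Gamma_{tr}+G_{r}\Gamma_{rt}=\rho^{l-1}R_{L}/\nu$ and $\psi_{t}^{\prime}\psi_{r}=\rho^{l}S_{L}$.

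2. and 3. If $L=0$, then $\Delta_{r}=0$ and there is nothing to prove. Let $L\geq1$, and suppose first that $\rho\geq0$. From $S_{L}=R_{L}(1+\rho^{L})/(1+\rho)$ we get
\begin{equation*}
R_{L}-2\rho S_{L}=R_{L}\left(\frac{(1-\rho)(1-\rho^{L+1})}{1+\rho}-\rho^{L+1}\right)\geq-L\rho^{L+1}.
\end{equation*}
This gives the first inequality in Part 2, and it settles the case $\rho=0$.

Let $\rho>0$. The vector $\psi_{r}$ starts with $p_{r}$ zeros, where $p_{r}=r$ if $r<t$ and $p_{r}=r-1$ if $r>t$. Its remaining $\nu-p_{r}\geq L$ entries are powers of $\rho$. The exponents are $0,\ldots,L-1$ if $r>t$. They are $0,\ldots,l+L-1$ with $l-1$ omitted if $r<t$. In both cases their average is at most $(l+L)/2$. By the arithmetic--geometric mean inequality, these entries have mean at least $\rho^{(l+L)/2}$. The sum of squares between the two groups of entries now gives
\begin{equation*}
b_{r}\geq p_{r}(L/\nu)\rho^{l+L}.
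\end{equation*}
Since $p_{r}\geq1$, with equality only for $r=r^{\ast}$, both parts follow for $\rho>0$.

Now let $\rho<0$. Then $0\leq R_{L}\leq1\leq S_{L}$. So $\Delta_{r}\geq0$ for odd $l$, and $|\Delta_{r}|\leq3S_{L}/\nu$ in any case. For even $l$ the entry $\Gamma_{r+1,r}=1$ is not deleted. Hence $\Vert\psi_{r}\Vert^{2}\geq1$ and $2\Vert\psi_{r}\Vert^{2}\geq\Vert\Gamma e_{r}\Vert^{2}\geq S_{L}$. Also $|\nu G_{r}|\leq2$, so $b_{r}\geq(1-4/\nu)\Vert\psi_{r}\Vert^{2}$. Thus $|\Delta_{r}|\leq6b_{r}/(\nu-4)\leq b_{r}/2$, because $\nu\geq16$. $\blacksquare$

\begin{lemma}
\label{good}There is a set $\mathcal{G}\subseteq\{1,\ldots,n\}$ such that $\sum_{t\in\mathcal{G}}q_{t}\gtrsim Q$, and such that $\Vert N_{t}\Vert_{2}\gtrsim\sigma_{t}B_{t}^{3}/A$ for all $t\in\mathcal{G}$. If $\rho\leq1-2/n$, then $\Vert N_{t}\Vert_{2}\gtrsim\sigma_{t}B_{t}^{2}$ for every $t$.
\end{lemma}

\textbf{Proof:} Call $t$ \emph{regular} if $E\,\partial_{t}\tilde{N}_{t}\geq B_{t}^{2}/4$. For regular $t$, Gaussian integration by parts gives
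\begin{equation*}
\Vert\tilde{N}_{t}\Vert_{2}\geq E(\varepsilon_{t}\tilde{N}_{t})=\sigma_{t}E\,\partial_{t}\tilde{N}_{t}\geq\sigma_{t}B_{t}^{2}/4\geq\sigma_{t}B_{t}^{3}/(4A).
\end{equation*}

Suppose $t$ is not regular. By Lemma \ref{herm} we must have $\rho>0$, $\Delta_{r^{\ast}}<-b_{r^{\ast}}/2$, and $\sigma_{r^{\ast}}^{2}b_{r^{\ast}}>B_{t}^{2}/2$. In particular $t<n$, since all $\Delta_{r}$ vanish for $t=n$. For $r=r^{\ast}$ we have $l+L=n-1$, so Part 2 of that lemma gives $b_{r^{\ast}}<2\rho^{n-1}$. The first two entries of $\psi_{r^{\ast}}$ are $(0,1)$ or $(0,\rho)$, so $b_{r^{\ast}}\geq\rho^{2}/2$. Therefore
\begin{equation}
\rho^{n-3}>1/4\qquad\text{and}\qquad B_{t}^{2}<4\sigma_{r^{\ast}}^{2}.\label{irr}
\end{equation}
If $0<\rho\leq1-2/n$, then $\rho^{n-3}\leq\exp(-28/17)<1/4$. So for $\rho\leq1-2/n$ every $t$ is regular, which proves the last claim.

Let $\mathcal{G}$ consist of the regular indices together with the index $1$. We may assume that some index is not regular. Then (\ref{irr}) shows that all entries of $\Gamma$ below the diagonal lie in $[1/5,1]$, since $\rho^{n-2}>4^{-15/14}>1/5$.

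Suppose $t=1$ is not regular, so that $r^{\ast}=2$. The coefficient of $u_{2}^{3}$ in $\tilde{N}_{1}$ is
\begin{equation*}
-b_{2}/\nu-G_{2}^{2}=-\Vert\psi_{2}\Vert^{2}/\nu,
\end{equation*}
and its absolute value is at least $(n-2)/(25\nu)$. As $\tilde{N}_{1}$ has degree three, its inner product with $\varepsilon_{2}^{3}-3\varepsilon_{2}$ equals $6\sigma_{2}^{3}$ times this coefficient. With (\ref{irr}) we obtain $\Vert\tilde{N}_{1}\Vert_{2}\gtrsim\sigma_{2}^{3}\gtrsim B_{1}^{3}$. Since $A^{2}\geq\sigma_{1}^{2}\Vert v_{1}\Vert^{2}\geq\sigma_{1}^{2}/2$, the required bound holds for $t=1$.

It remains to show that the indices outside $\mathcal{G}$ contribute little to $Q$. Let $t\notin\mathcal{G}$, so that $1<t<n$ and $r^{\ast}=1$. For each $r<n$, the first entry of $\psi_{r}$ is zero and the last is at least $1/5$. Hence $b_{r}\geq1/50$, and (\ref{irr}) gives
\begin{equation*}
\sum_{r<n}\sigma_{r}^{2}\leq50B_{t}^{2}\leq200\sigma_{1}^{2}.
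\end{equation*}
The coefficient of $u_{r}$ in $\tilde{x}$ is at most one in absolute value, and it is zero for $r=n$. The entries of $m$ satisfy $m_{j+1}=\rho m_{j}+\gamma$ with $\rho>0$, so they are monotone. Thus $m_{t}$ lies between $m_{1}$ and $m_{n}$, which implies $|E\tilde{x}|\leq\Vert M_{t}v_{0}\Vert\leq B_{t}$. It follows that $Ex_{t}^{2}\lesssim\sigma_{1}^{2}$. Summing over $t\notin\mathcal{G}$ gives $\sum_{t\notin\mathcal{G}}q_{t}\lesssim\sigma_{1}^{4}$. On the other hand, $q_{1}\geq\sigma_{1}^{4}g_{1}^{2}\gtrsim\sigma_{1}^{4}$, with $g_{1}$ as in the proof of Lemma \ref{num}. Since $1\in\mathcal{G}$, the proof is complete. $\blacksquare$

\bigskip

\textbf{Proof of Theorem \ref{unif}:} We use Theorem 8 of \cite{CW01} in the following form. There is an absolute constant $K_{0}$ such that every nonzero polynomial $p$ of degree at most $d$ in a Gaussian vector of any dimension satisfies
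\begin{equation}
\Pr(|p|\leq\delta\Vert p\Vert_{2})\leq K_{0}\,d\,\delta^{1/d}\qquad\text{for all }\delta>0.\label{cw}
\end{equation}
In particular, $\Vert p_{1}p_{2}\Vert_{2}\gtrsim\Vert p_{1}\Vert_{2}\Vert p_{2}\Vert_{2}$ for polynomials of degree at most three.

For nonnegative random variables write $F_{1}\preceq F_{2}$ if $\Pr(F_{1}>CF_{2})\leq KC^{-\kappa}$ for all $C>0$, with absolute constants $K$ and $\kappa>0$. This relation is transitive, and it is preserved under sums and products of a fixed number of terms. By Markov's inequality and (\ref{cw}), every nonnegative polynomial $F$ of degree at most eight satisfies
\begin{equation}
F\preceq EF\qquad\text{and}\qquad EF\preceq F.\label{both}
\end{equation}

Let $H=c^{-1}\sum_{t}d_{t}x_{t}^{2}\hat{u}_{t}^{2}$, so that $cT_{Het}=P^{2}/H$. By Lemma \ref{num} and (\ref{both}) we have $P^{2}\preceq Q$. It thus suffices to prove $Q\preceq H$.

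Assume the condition in Part 1, and take $\mathcal{G}$ from Lemma \ref{good}. By (\ref{fw}),
\begin{equation}
H\gtrsim\sum_{t}\left(\frac{D}{D_{t}}\right)^{3}\frac{x_{t}^{2}N_{t}^{2}}{D^{2}}.\label{H}
\end{equation}
Let $\mathcal{G}_{0}=\{t\in\mathcal{G}:B_{t}^{2}\geq A^{2}/4\}$. The polynomial $F=\sum_{t\in\mathcal{G}_{0}}x_{t}^{2}N_{t}^{2}$ is nonnegative and has degree at most eight. By Lemma \ref{good},
\begin{equation*}
EF\gtrsim\sum_{t\in\mathcal{G}_{0}}Ex_{t}^{2}\,\Vert N_{t}\Vert_{2}^{2}\gtrsim A^{4}\sum_{t\in\mathcal{G}_{0}}q_{t}.
\end{equation*}
Since $H\gtrsim F/D^{2}$ and $D\preceq A^{2}$, we obtain $\sum_{t\in\mathcal{G}_{0}}q_{t}\preceq H$ from (\ref{both}).

Every $t\in\mathcal{G}\setminus\mathcal{G}_{0}$ satisfies $E\xi_{t}^{2}=A^{2}-B_{t}^{2}>3A^{2}/4$. Because $\sum_{t}E\xi_{t}^{2}=nA^{2}/\nu<3A^{2}/2$, there is at most one such $t$. For this index, apply (\ref{both}) separately to $x_{t}^{2}$, $N_{t}^{2}$, $D$, and $D_{t}$. Together with Lemma \ref{good} and (\ref{H}) this gives
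\begin{equation*}
q_{t}\lesssim\frac{Ex_{t}^{2}\,\Vert N_{t}\Vert_{2}^{2}\,A^{2}}{B_{t}^{6}}\preceq\frac{x_{t}^{2}N_{t}^{2}D}{D_{t}^{3}}\lesssim H.
\end{equation*}
Hence $Q\lesssim\sum_{t\in\mathcal{G}}q_{t}\preceq H$, which proves Part 1.

Under the condition in Part 2, (\ref{H}) holds with the exponent $3$ replaced by $2$. We take $\mathcal{G}=\{1,\ldots,n\}$ and use the last claim of Lemma \ref{good}. The argument for $\mathcal{G}_{0}$ is unchanged. For the at most one remaining index,
\begin{equation*}
q_{t}\lesssim\frac{Ex_{t}^{2}\,\Vert N_{t}\Vert_{2}^{2}}{B_{t}^{4}}\preceq\frac{x_{t}^{2}N_{t}^{2}}{D_{t}^{2}}\lesssim H.
\end{equation*}
Again $Q\preceq H$ follows. $\blacksquare$

\end{document}
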